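\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonsmooth Convex Optimization from Minibatch Comparisons:\\
Batch Size and the Dimension of the Noise}
\author{Claude}
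\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a nonsmooth expected loss in $\R^d$ when a query returns one
bit: which of two points is better on a fresh minibatch. For batches of size one the problem
is known to be unsolvable in general. We ask how large the batches must be. We assume that the
sample losses are convex, that their mean is Lipschitz, and that the gradient noise is
sub-exponential at scale $\sigma$, with variance of order $\sigma^2$ spread over at least $k$
directions at almost every point. The noise law is unknown and may be skewed, discrete and
dependent on the point. Let the domain be a ball of radius $R$, and allow any batch size up
to $b$. For fixed $d\ge k\ge2$, we prove that the minimax error left after arbitrarily many
comparisons lies between $\Omega(b^{-(k+3)/2})$ and $\widetilde O(b^{-k/2})$. If $k$ is at
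least logarithmic in the problem parameters, then \emph{polylogarithmic batches suffice for
the optimal rates}: with $N\ge d^2\,\mathrm{polylog}$ comparisons, the minimax error is
$\widetilde\Theta\big(\min\{\sigma R\sqrt{d/(Nb)},\,d\sigma^2/(\mu Nb)\}\big)$, where
$\mu\ge0$ is the modulus of strong convexity. Exact loss differences on all $Nb$ samples
would give no better rate. Our method extrapolates across several batch sizes, and using more
than one is necessary. With the single size $b$, the minimax error in the convex case stays
above $\Omega(\sigma R/(b\sqrt k))$ for every $N$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

It is often easier to rank two candidates than to measure either of them. Two simulator
configurations are run on the same scenarios and only the winner is recorded, or two parameter
vectors are ranked on the same minibatch, as in evolution strategies and comparison-based
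random search \cite{hansen,bakkali}. The goal behind these procedures is
\begin{equation}\label{eq:problem}
  \min_{x\in Q}f(x),\qquad f(x)=\E_\xi f(x,\xi),\qquad Q\subset\R^d\text{ compact and convex},
\end{equation}
and we consider sample losses $f(\cdot,\xi)$ that are convex but need not be smooth.

The Stochastic Order Oracle of \cite{lobanov} reports $\sign(f(x,\xi)-f(y,\xi))$ for a fresh
sample $\xi$. Kovalev, Stonyakin and Gasnikov \cite{ksg} proved that it cannot solve
\eqref{eq:problem} in general, because rescaling each sample loss changes the mean and changes
no answer. They obtained optimal rates for additive isotropic Gaussian gradient noise, and
they asked for which noise models comparisons identify the mean objective. We study this
question quantitatively for minibatches, without any parametric model.

\paragraph{The observation model.}
A query consists of two points and a size $n\le b$. The oracle draws $n$ new samples, says
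which point has the smaller total loss on them, and discards them. Repeating a query reveals
the sign of the \emph{median} of the batch average, whereas \eqref{eq:problem} concerns its
\emph{mean}. For skewed noise the two differ by about $1/n$. This suggests that accuracy
$\varepsilon$ needs batches of size at least $1/\varepsilon$. We show that this is so for
methods with one batch size, and that otherwise exponentially smaller batches can be enough.
What matters is the number $k$ of directions in which the stochastic gradient fluctuates
(Assumption~\ref{as:dim}).

\paragraph{Our contribution.}
In this summary $Q$ is a ball of radius $R$, the gradient noise is sub-exponential at scale
$\sigma$, and the non-degeneracy parameter $\kappa$ of Assumption~\ref{as:dim} is a large
constant.
\begin{itemize}
\item \textbf{An error floor for every batch size} (Theorem~\ref{thm:floor}). For convex
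objectives, $k\ge2$ and any number of comparisons, the minimax error is at least a constant times
\[
  \sigma R\,k^{-1/2}\,b^{-3/2}\,(1+6b/k)^{-k/2}.
\]
The last factor comes from the return probability of a random walk on $\Z^k$. For every $k$,
the batch size must grow at least logarithmically in $1/\varepsilon$.
\item \textbf{One batch size is not enough} (Theorem~\ref{thm:single}). If all batches have
size $b$, the floor is $\Omega(\sigma R/(b\sqrt k))$.
\item \textbf{A method with a floor of the same form} (Theorems~\ref{thm:upper}
and~\ref{thm:minimax}(a)). For fixed $d\ge k\ge2$, our method has floor
$\widetilde O(b^{-k/2})$. The smallest batch size that allows accuracy $\varepsilon$ therefore
lies between $\Omega(\varepsilon^{-2/(k+3)})$ and $\widetilde O(\varepsilon^{-2/k})$.
\item \textbf{Optimal rates from polylogarithmic batches} (Theorem~\ref{thm:minimax}(b)).
Suppose that $k$ is at least logarithmic, $b$ is at least polylogarithmic, and
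$N\ge d^2\,\mathrm{polylog}$. Then the same method matches, up to logarithms, the lower bound
for real-valued two-point feedback, for both convex and strongly convex objectives.
\end{itemize}

\paragraph{Related work.}
The closest work is \cite{ksg}; see Table~\ref{tab:comparison}. The rescaling obstruction for
$b=1$ also appears in \cite{saha,chen}. Chen, Scheinberg and Xiong \cite{chen} avoid it with a
different oracle, whose answer passes through a smooth link and so carries information on the
size of the gap. Standard analyses of normalized and sign gradient methods control the bias
with batches that grow polynomially in $1/\varepsilon$ \cite{hazan,bernstein}. Optimal rates
for real-valued two-point feedback go back to \cite{duchi}.

Our upper bound uses several known ideas. Bickel and Yahav \cite{bickel} extrapolated sampling
distributions in the sample size, and well-conditioned extrapolation nodes were used in
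\cite{low}. Dolgopyat and Fernando \cite{dolgopyat} showed that Edgeworth expansions for a
typical law with $k+1$ atoms are accurate up to an error of order $n^{-k/2}$. This is the
closest analogue known to us of Lemma~\ref{lem:cramer}, which needs only tails and covariance.
Gradient directions were recovered from exact comparisons in \cite{karabag,scheinberg}. We
also use multilevel Monte Carlo \cite{giles,asi} and the near-linearity of convex functions
around random points \cite{lsv}. From \cite{marsden,sidford} we take the outer loop: a cutting
plane needs to be accurate in one direction only, and candidates can be merged by line
searches. To our knowledge, the results listed above and the constructions behind
Theorems~\ref{thm:floor} and~\ref{thm:single} are new.

\begin{table}[t]
\centering\small
\caption{Minimax error for convex objectives on a ball, in units of $\sigma R$. The exact
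conditions are in the theorems. The floor is the infimum of the minimax error over $N$.}
\label{tab:comparison}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Work & Gradient noise & Batch sizes & Result\\
\midrule
\cite[Thm.~1]{ksg} & bounded & $1$ & floor $\Omega(1)$\\
\cite[Thm.~2]{ksg} & known isotropic Gaussian & $1$ & $\Theta(\sqrt{d/N})$\,$^\dagger$\\
\midrule
Theorem~\ref{thm:single} & $k$-dimensional & $b$ only & floor $\Omega(1/(b\sqrt k))$\\
Theorem~\ref{thm:minimax}(a) & $k$-dimensional, $d,k$ fixed & $\le b$
  & floor $\Omega(b^{-(k+3)/2})$, $\widetilde O(b^{-k/2})$\\
Theorem~\ref{thm:minimax}(b) & $k$ at least logarithmic & $\le b$, $b\ge\mathrm{polylog}$
  & $\widetilde\Theta(\sqrt{d/(Nb)})$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize $^\dagger$The constant depends on the ratio of the Lipschitz constant to the
noise level per coordinate.}
\end{table}

\section{Setup and Main Definitions}
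\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean norm and $\B^d(r)$ for the centered ball of radius $r$.
The set $Q$ is compact and convex, with $\B^d(r)\subseteq Q\subseteq\B^d(R)$ and $r>0$. The
loss $f(x,\xi)$ is jointly measurable, integrable in $\xi$ and convex in $x\in Q$. Its mean $f$
is $M$-Lipschitz and $\mu$-strongly convex with $\mu\ge0$, and $f^*=f(x^*)=\min_Qf$. Terms
divided by $\mu$ are infinite when $\mu=0$. The letters $c,C$ denote positive universal
constants.

The mean is differentiable at almost every $x\in Q$. At such an interior point, convexity
implies that $f(\cdot,\xi)$ is almost surely differentiable and that
$\E\nabla f(x,\xi)=\nabla f(x)$. The \emph{gradient noise} is
$\zeta(x):=\nabla f(x,\xi)-\nabla f(x)$. Its covariance $\Sigma(x)$ has eigenvalues
$\lambda_1(x)\ge\dots\ge\lambda_d(x)$.

\begin{assumption}[Light tails]\label{as:tail}
There is $\sigma>0$ such that $\E\exp(\|\zeta(x)\|/\sigma)\le2$ for almost every $x\in Q$.
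\end{assumption}

\begin{assumption}[$k$-dimensional noise]\label{as:dim}
For an integer $k\ge1$, a number $\kappa\ge1$ and almost every $x\in Q$,
\[
  \sum_{i=1}^d\min\Big\{1,\ \frac{\kappa k\,\lambda_i(x)}{\sigma^2}\Big\}\ \ge\ k .
\]
\end{assumption}

Assumption~\ref{as:dim} holds if $\tr\Sigma\ge\sigma^2/\kappa$ and the effective rank
$\tr\Sigma/\lambda_1$ is at least $k$. It also holds if
$\sum_{i\ge k}\lambda_i\ge\sigma^2/\kappa$, whatever the leading eigenvalues are. It concerns
second moments only, so $\xi$ may be uniform on a finite data set. If the noise contains an
independent $\cN(0,s^2I_d)$ component, the assumption holds with $k=d$ and any
$\kappa\ge\sigma^2/(ds^2)$. This covers the probit model of \cite{ksg} with arbitrary further
light-tailed heterogeneity.

\begin{definition}[Minibatch Order Oracle]\label{def:oracle}
A query is a triple $(x,y,n)\in Q\times Q\times\{1,\dots,b\}$. The answer is
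\[
  \sign\sum_{i=1}^n\big(f(x,\xi_i)-f(y,\xi_i)\big),
\]
where $\xi_1,\dots,\xi_n$ are new independent samples. If the sum is zero, the answer is a fair
coin.
\end{definition}

\begin{definition}[Minimax risk]
Let $\cP$ be the class of problems as above that satisfy Assumptions~\ref{as:tail}
and~\ref{as:dim}, for given $Q,M,\mu,\sigma,k,\kappa$. We put
\[
  \cL_{N,b}:=\inf_A\ \sup_{\cP}\ \E\big[f(\hat x)-f^*\big],\qquad
  \cL_{\infty,b}:=\inf_N\cL_{N,b},
\]
where $A$ ranges over adaptive randomized algorithms that make at most $N$ queries and return
$\hat x\in Q$. We call $\cL_{\infty,b}$ the \emph{error floor}.
\end{definition}

\section{Error Floors}
\label{sec:floors}

\subsection{Arbitrary Batch Sizes}

\begin{theorem}\label{thm:floor}
Let $Q=\B^d(R)$, $\mu=0$, $M\ge\sigma$, $2\le k\le d$ and $\kappa\ge16$. Then, for all $N,b\ge1$,
\[
  \cL_{N,b}\ \ge\ \frac{\sigma R}{160\sqrt k\,b^{3/2}}\Big(1+\frac{6b}k\Big)^{-k/2}
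  \ \ge\ \frac{\sigma R}{160\sqrt k}\,e^{-4b}.
\]
\end{theorem}

The hard losses are linear. The main part of a gradient is a step of a lazy random walk on a
randomly rotated copy of $\Z^k$, with a small drift of unknown sign. When the steps in a batch
cancel exactly, the answer is decided by much smaller corrections, which have almost no effect
on the mean. We design the corrections so that they detect the batch size and erase the trace
of the drift at every size. How small they are depends on $N$ and on the algorithm. The proof
is in Appendix~\ref{app:floor}.

\subsection{A Single Batch Size}

\begin{theorem}\label{thm:single}
Let $Q=\B^d(R)$, $\mu=0$, $M\ge\sigma$, $k\le d$ and $\kappa\ge C$. For every $b$ there are two
problems in $\cP$ on which every query of size $b$ is answered by a fair coin. Any algorithm
that uses only this size has expected error at least $c\,\sigma R/(b\sqrt k)$ on one of them.
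\end{theorem}

Here the noise is a mixture of Gaussians whose skewness offsets the mean exactly at size $b$,
in all directions at once. The proof is in Appendix~\ref{app:single}.

\section{Convergence with Several Batch Sizes}
\label{sec:upper}

For a sufficiently large universal constant $C_0$, put
\[
  P:=2dNb\Big(1+\frac M\sigma\Big)\frac Rr,\qquad \Lambda:=\lceil C_0\log P\rceil,\qquad
  p_*:=\Big(1+\frac b{\kappa k\Lambda^{15}}\Big)^{-(k-1)/2}.
\]

\subsection{The Method}

We measure lengths in units of $R$ and set $\eta:=e^{-\Lambda}$, $\iota:=e^{-\Lambda/2}$ and
$h:=\eta^5$. The batch sizes and, for $b\ge\Lambda^8$, their weights are
\begin{equation}\label{eq:weights}
  n_j:=\Big\lfloor\frac b{j^2}\Big\rfloor,\qquad
  \omega_j:=\prod_{i\le\Lambda,\ i\ne j}\frac{n_j}{n_j-n_i},\qquad
  c_j:=\omega_j\sqrt{\frac b{n_j}},\qquad j=1,\dots,\Lambda .
\end{equation}

The idea is as follows. Take a direction in which the derivative $\theta$ of $f$ is small and
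the noise has standard deviation $s$. The mean answer at size $n$, divided by $\sqrt n$,
behaves like
\[
  \sqrt{2/\pi}\;\theta/s+a_1/n+a_2/n^2+\cdots
\]
with unknown coefficients $a_l$. The weights \eqref{eq:weights} cancel $\Lambda-1$ of them and
increase the variance only polylogarithmically. Such an expansion fails for lattice laws. In a
\emph{random} direction, however, its expected error is at most about $p_*$.

Algorithm~\ref{alg:test} uses this to find the sign of a directional derivative.
Algorithm~\ref{alg:normal} removes the unknown scale $s$ by measuring ratios of directional
derivatives, and assembles a cutting plane from them. Algorithm~\ref{alg:main} is the outer
loop. The method does not use $k$, $\kappa$ or $\mu$, and it uses $M/\sigma$ only through
$\Lambda$. In the algorithms, $\sign0:=1$.

\begin{algorithm}[ht]
\caption{$\textsc{Test}(x,w,\ell)$}\label{alg:test}
\begin{algorithmic}[1]
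\State $\bar o_1\gets$ mean of $\Lambda^92^\ell$ answers to $(x+hw/\|w\|,\ x-hw/\|w\|,\ b)$
\If{$b<\Lambda^8$ or $|\bar o_1|\ge\Lambda^{-3}$} \Return $\sign\bar o_1$ \EndIf
\State $\bar o_j\gets$ mean of $\Lambda^92^\ell$ answers for the same pair at size $n_j$, for
$j=2,\dots,\Lambda$
\State \Return $\sign\sum_{j=1}^\Lambda c_j\bar o_j$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Normal}(y,L)$}\label{alg:normal}
\begin{algorithmic}[1]
\State draw $x$ uniformly from $y+[-\eta,\eta]^d$
\State draw independent $v_1,\dots,v_{7\Lambda},u_1,\dots,u_J\sim\cN(0,I_d)$, where $J=32d\Lambda$
\State $\tilde u_j\gets\big(\frac1J\sum_iu_iu_i^\top\big)^{-1}u_j$ for $j\le J$; \ $v\gets v_1$
\For{$i=2,\dots,7\Lambda$}
  \If{$\textsc{Test}(x,(v_i-v)/\sqrt2,L)=1$} $v\gets v_i$ \EndIf
\EndFor
\State define $\hat t_{j,\ell}$ by $2\Lambda$ bisection steps on $[-\Lambda,\Lambda]$: at the
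midpoint $t$, keep the right half if $\textsc{Test}\big(x,(u_j-tv)/\sqrt{1+t^2},\ell\big)=1$ and
the left half otherwise; $\hat t_{j,\ell}$ is the center of the last interval. Each entry is
computed when first needed and then stored.
\State for $\ell=1,\dots,L$, draw a list $I_\ell$ of $2^{L-\ell}$ independent uniform indices
in $\{1,\dots,J\}$
\State \Return $\hat g=\frac1J\sum_{j\le J}\hat t_{j,0}\tilde u_j
  +\sum_{\ell=1}^L2^{\ell-L}\sum_{j\in I_\ell}(\hat t_{j,\ell}-\hat t_{j,\ell-1})\tilde u_j$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Cutting planes from extrapolated comparisons}\label{alg:main}
\begin{algorithmic}[1]
\State $L\gets\lfloor\log_2(N/(16d\Lambda^{15}))\rfloor$; \ $T\gets4d\Lambda$; \ $K_1\gets(1-\iota)Q$
\For{$t=1,\dots,T$}
  \State $y_t\gets$ centroid of $K_t$; \ $\hat g_t\gets\textsc{Normal}(y_t,L)$
  \State $K_{t+1}\gets\{z\in K_t:\ip{\hat g_t}{z-y_t}\le0\}$
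  \Comment{any cut through $y_t$ if $\hat g_t=0$}
\EndFor
\State to merge two points, bisect their segment $\Lambda$ times: at the midpoint $y$, compute
$\hat g=\textsc{Normal}(y,L)$ and replace by $y$ an endpoint $z$ with $\ip{\hat g}{z-y}\ge0$;
the result is the center of the last segment
\State \Return the point $\hat x$ obtained by merging $y_1,\dots,y_T$ along a balanced binary tree
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:tail} and~\ref{as:dim} hold, and let $N\ge d^2\Lambda^{16}$.
Algorithm~\ref{alg:main} makes at most $N$ queries. For every $\delta\in[P^{-5},1]$, with
probability at least $1-\delta$,
\[
  f(\hat x)-f^*\le\min\Big\{\Gamma R,\ \frac{\Gamma^2}\mu\Big\},\qquad
  \Gamma:=\Lambda^C\sigma\bigg(\sqrt{\frac d{Nb}}
  +\min\Big\{\frac1b,\ \frac{d^2p_*}{\delta\sqrt b}\Big\}\bigg).
\]
Without Assumption~\ref{as:dim}, the same holds with the inner minimum replaced by $1/b$.
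\end{theorem}

The proof is in Appendix~\ref{app:upper}. Combining it with the lower bounds gives our main
conclusions.

\begin{theorem}\label{thm:minimax}
Let $Q=\B^d(R)$, $M\ge\sigma+\mu R$, $2\le k\le d$ and $\kappa\ge16$.

\textup{(a)} Let $\mu=0$, and fix $d,k,\kappa$ and $M/\sigma$. Then, as $b\to\infty$,
\[
  \Omega\big(b^{-(k+3)/2}\big)\ \le\ \frac{\cL_{\infty,b}}{\sigma R}\ \le\ b^{-k/2}(\log b)^{O(1)} .
\]

\textup{(b)} Let $k\ge\Lambda$, $b\ge\kappa\Lambda^{16}$ and $N\ge d^2\Lambda^{16}$. Then, for
$\mu\ge0$,
\[
  \frac1{128}\,\cT\ \le\ \cL_{N,b}\ \le\ \Lambda^C\,\cT,\qquad
  \cT:=\min\Big\{\sigma R\sqrt{\frac d{Nb}},\ \frac{d\sigma^2}{\mu Nb}\Big\}.
\]
The lower bound holds even for algorithms that observe the real number $f(x,\xi)-f(y,\xi)$ for
$Nb$ fresh samples, each at its own adaptively chosen pair.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}.

\paragraph{Discussion.}
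For noise $\cN(0,s^2I_d)$ we have $\sigma\asymp s\sqrt d$, so $\cT$ is the probit rate of
\cite{ksg} for $Nb$ samples. By part (b), that rate does not depend on Gaussianity, on
symmetry or on knowledge of the noise law. A lower bound on the covariance and batches of
polylogarithmic size can replace all three. On the same class, by Theorem~\ref{thm:single}, a
method with one batch size needs $b\ge c/(\varepsilon\sqrt k)$ to reach error
$\varepsilon\sigma R$.

\section{Conclusion}

No finite batch size removes the impossibility of optimizing a mean from comparisons. When the
batch size may vary, however, the floor falls at a speed governed by the dimension of the
noise. Under Assumptions~\ref{as:tail} and~\ref{as:dim} it is $b^{-k/2-O(1)}$ up to logarithms
for fixed $d$ and $k$. For logarithmic $k$ and constant $\kappa$, it drops below the
statistical error at a polylogarithmic batch size.

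\paragraph{Limitations and open problems.}
The exponents in Theorem~\ref{thm:minimax}(a) differ by $3/2$. Our floors are proved for
$\mu=0$ only, and it is possible that strong convexity lowers them. The upper bound needs
$N\ge d^2\Lambda^{16}$ and counts oracle calls only. Its logarithmic factors are large, and we
do not propose the method as a practical one. For noise of high dimension, the exact power of
the logarithm in the smallest sufficient batch size is open.

\begin{thebibliography}{99}\small
\bibitem{asi} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, A.~Sidford. Stochastic bias-reduced
gradient methods. NeurIPS, 2021.
\bibitem{bernstein} J.~Bernstein, Y.-X.~Wang, K.~Azizzadenesheli, A.~Anandkumar. signSGD:
Compressed optimisation for non-convex problems. ICML, 2018.
\bibitem{bickel} P.~Bickel, J.~Yahav. Richardson extrapolation and the bootstrap.
\emph{J. Amer. Statist. Assoc.} 83, 1988.
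\bibitem{bs} Z.~Birnbaum, S.~Saunders. A new family of life distributions.
\emph{J. Appl. Probab.} 6, 1969.
\bibitem{chen} Q.~Chen, K.~Scheinberg, Z.~Xiong. First-order information from noisy comparison
oracles. arXiv:2611.29941, 2026.
\bibitem{ds} K.~Davidson, S.~Szarek. Local operator theory, random matrices and Banach spaces.
\emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem{dolgopyat} D.~Dolgopyat, K.~Fernando. An error term in the central limit theorem for
sums of discrete random variables. \emph{Int. Math. Res. Not.}, 2023.
\bibitem{duchi} J.~Duchi, M.~Jordan, M.~Wainwright, A.~Wibisono. Optimal rates for zero-order
convex optimization: the power of two function evaluations. \emph{IEEE Trans. Inform. Theory}
61, 2015.
\bibitem{bakkali} T.~El~Bakkali, R.~Bouftini, Q.~Zhang, O.~Saadi. Noisy pairwise-comparison
random search for smooth nonconvex optimization. arXiv:2601.21166, 2026.
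\bibitem{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications},
vol.~II, 2nd ed. Wiley, 1971.
\bibitem{giles} M.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.
\bibitem{grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by
hyperplanes. \emph{Pacific J. Math.} 10, 1960.
\bibitem{hansen} N.~Hansen, A.~Ostermeier. Completely derandomized self-adaptation in evolution
strategies. \emph{Evol. Comput.} 9, 2001.
\bibitem{hazan} E.~Hazan, K.~Levy, S.~Shalev-Shwartz. Beyond convexity: stochastic quasi-convex
optimization. NeurIPS, 2015.
\bibitem{karabag} M.~Karabag, C.~Neary, U.~Topcu. Smooth convex optimization using
sub-zeroth-order oracles. AAAI, 2021.
\bibitem{ksg} E.~Kovalev, F.~Stonyakin, A.~Gasnikov. Nonsmooth convex and strongly convex
optimization from noisy comparisons. arXiv:2611.19611, 2026.
\bibitem{lsv} Y.~T.~Lee, A.~Sidford, S.~Vempala. Efficient convex optimization with membership
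oracles. COLT, 2018.
\bibitem{lobanov} A.~Lobanov, A.~Gasnikov, A.~Krasnov. Acceleration exists! Optimization
problems when oracle can only compare objective function values. NeurIPS, 2024.
\bibitem{low} G.~H.~Low, V.~Kliuchnikov, N.~Wiebe. Well-conditioned multiproduct Hamiltonian
simulation. arXiv:1907.11679, 2019.
\bibitem{marsden} A.~Marsden, L.~O'Carroll, A.~Sidford, C.~Zhang. Isotropic noise in stochastic
and quantum convex optimization. arXiv:2510.20745, 2025.
\bibitem{saha} A.~Saha, T.~Koren, Y.~Mansour. Dueling convex optimization. ICML, 2021.
\bibitem{scheinberg} K.~Scheinberg, Z.~Xiong. Function-free optimization via comparison
oracles. arXiv:2604.26867, 2026.
\bibitem{sidford} A.~Sidford, C.~Zhang. Quantum speedups for stochastic optimization.
NeurIPS, 2023.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Error Floors}

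\subsection{Proof of Theorem~\ref{thm:floor}}\label{app:floor}

The second inequality follows from $(1+6b/k)^{k/2}\le e^{3b}$ and $b^{3/2}\le e^b$. For the
first, put
\[
  \pi_n:=(1+6n/k)^{-k/2},\qquad \alpha:=\frac{\pi_b}{40\,b^{3/2}} .
\]
For $k\ge2$ the function $n\mapsto\sqrt n\,\pi_n$ is nonincreasing on $[1,\infty)$. Hence
\begin{equation}\label{eq:alpha}
  \alpha\sqrt n\le\frac{n\pi_n}{40\,b^2},\qquad 1\le n\le b .
\end{equation}

\emph{Step 1. The walk.}
For $\tau\in\{-1,0,1\}$, let $X\in\Z^k$ equal $0$ with probability $1/2$ and $\pm e_i$ with
probability $(1\pm\tau\alpha)/(4k)$, for $i\le k$. Let $\rho_n^\tau$ be the law of a sum of $n$
independent copies.

For $\tau=0$ the characteristic function of $X$ is
$\frac1k\sum_i\cos^2(t_i/2)\ge\prod_i|\cos(t_i/2)|^{2/k}$. Fourier inversion gives
$\rho_n^0(0)\ge I(n/k)^k$, where $I(x):=\frac2\pi\int_0^{\pi/2}\cos^{2x}t\,dt$. For $x\le1/2$,
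Jensen's inequality gives $I(x)^2\ge16^{-x}\ge1/(1+6x)$. For $x\ge1/2$, Wallis' identity gives
$I(x)^2\ge I(x)I(x+\frac12)=1/(\pi(x+\frac12))\ge1/(1+6x)$. Thus $\rho_n^0(0)\ge\pi_n$.

The $\chi^2$-divergence of a tilted step from an untilted one is $\alpha^2/2$. By Pinsker's
inequality, $\rho_n^{\pm1}$ is within $\alpha\sqrt n/2$ of $\rho_n^0$ in total variation. The
laws $\rho_n^{+1}$ and $\rho_n^{-1}$ are reflections of each other. With \eqref{eq:alpha} we get
\begin{equation}\label{eq:walk}
  \mathrm{TV}(\rho_n^{+1},\rho_n^{-1})\le\alpha\sqrt n,\qquad
  p_n:=\rho_n^{+1}(0)=\rho_n^{-1}(0)\ge\pi_n/2 .
\end{equation}

\emph{Step 2. Detecting the batch size.}
From now on $\tau=\pm1$. Each sample also carries a mark $l\in\{0,\dots,b\}$, which takes each
positive value with probability $1/(8b^2)$. Put $X':=(l-1)e_1$. Let $X''=0$ if $l=0$, and let
$X''$ have law $\nu_l^\tau$ otherwise. The finitely supported laws $\nu_l^\tau$ on $\Z^k$ are
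chosen in Step~3. The pair $(l,X'')$ is independent of $X$.

For a batch of size $n\le b$, let $S,S',S''$ be the sums of $X,X',X''$. The \emph{leading
vector} is the first nonzero vector among them, or $0$ if all three vanish. Note that $S'=0$
exactly when the marks add up to $n$. Let $q_n$ be the probability that this happens with one
positive mark, and $q_n'$ the probability that it happens with several. Then
\begin{equation}\label{eq:marks}
  q_n=\frac n{8b^2}\Big(1-\frac1{8b}\Big)^{n-1}\ge\frac78\cdot\frac n{8b^2},\qquad
  q_n'\le\sum_{j\ge2}\binom nj\binom{n-1}{j-1}(8b^2)^{-j}\le\frac17\cdot\frac n{8b^2}.
\end{equation}

\emph{Step 3. Erasing the drift.}
We choose $\nu_n^{\pm1}$ by induction on $n$ so that the law of the leading vector at size $n$
does not depend on $\tau$. Let $E_n$ be the event that $S=0$, one mark equals $n$, and all
other marks vanish. It has probability $p_nq_n$, and given $E_n$ the leading vector has law
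$\nu_n^\tau$.

Let $\beta^\tau$ be the sub-probability law of the leading vector on the complement of $E_n$.
It has three parts.
\begin{itemize}
\item On $\{S\ne0\}$ it is $\rho_n^\tau$ restricted to $\Z^k\setminus\{0\}$.
\item On $\{S=0,\ S'\ne0\}$ it does not depend on $\tau$.
\item On the remaining event, of probability $p_nq_n'$, all marks are smaller than $n$. So this
part involves only the laws $\nu_l^\tau$ with $l<n$, which are already chosen.
\end{itemize}
The measures $\beta^{\pm1}$ have the same total mass. Hence the positive parts
$(\beta^{-\tau}-\beta^\tau)_+$ have a common mass $m_n$. By
\eqref{eq:alpha}--\eqref{eq:marks},
\[
  m_n\le\alpha\sqrt n+p_nq_n'\le p_n\cdot\frac n{8b^2}\Big(\frac25+\frac17\Big)\le p_nq_n .
\]
Define the probability law $\nu_n^\tau$ by
$p_nq_n\nu_n^\tau:=(\beta^{-\tau}-\beta^\tau)_++(p_nq_n-m_n)\delta_0$, where $\delta_0$ is the
unit mass at $0$. The leading vector then has law
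$\max\{\beta^{+1},\beta^{-1}\}+(p_nq_n-m_n)\delta_0$ for both values of $\tau$.

\emph{Step 4. The instances.}
For a linear isometry $V:\R^k\to\R^d$ and $s>0$, let
\[
  f(x,\xi):=\tfrac\sigma2\,\ip{V(X+sX'+s^2X'')}x .
\]
As $s\to0$, the mean gradient tends to $\tau Vm$, where
$m=\frac{\sigma\alpha}{4k}(1,\dots,1)$ and $\|m\|=\sigma\alpha/(4\sqrt k)$. For all small $s$,
uniformly in $V$, the mean is $\sigma$-Lipschitz and the noise has norm at most $\sigma\log2$.
The smallest eigenvalue of the covariance of $X$ is $(2-\alpha^2)/(4k)>1/(4k)$, so
$\lambda_k\ge\sigma^2/(16k)$ for small $s$. These instances therefore belong to $\cP$.

\emph{Step 5. Indistinguishability.}
Fix an algorithm with random seed $U$. Draw $\tau$ and $V$ uniformly, independently of each
other and of $U$. Given $U$, the algorithm can ask fewer than $2^N$ different queries, because
its answers are bits. Almost surely, $\ip{Vz}{x-y}\ne0$ for all $z\in\Z^k\setminus\{0\}$ and all
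these queries with $x\ne y$.

All supports are finite. So there is $s_0(U,V)>0$ such that, for $s<s_0$, each possible query
is answered by the sign of $\ip{Vz}{x-y}$, where $z$ is the leading vector and a zero gives a
fair coin. By Step~3, on the event $\{s<s_0\}$ the output $\hat x$ is independent of $\tau$
given $(U,V)$. The probability of this event tends to $1$ as $s\to0$. The average error is
therefore
\[
  R\|m\|+\E\,\tau\ip{Vm}{\hat x}+o(1)=R\|m\|+o(1).
\]
Hence the supremum of the error over $\cP$ is at least
$R\|m\|=\sigma R\pi_b/(160\sqrt k\,b^{3/2})$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

\emph{Step 1.}
Let $W>0$ be such that $\sqrt b\,(\sqrt W-1/\sqrt W)\sim\cN(0,1)$. This is the
Birnbaum--Saunders law \cite{bs}, with density
\[
  \frac{1+w}2\cdot\sqrt{\frac b{2\pi w^3}}\exp\Big(-\frac{b(w-1)^2}{2w}\Big).
\]
The second factor is an inverse Gaussian density. Its integral against $e^{-sbw}$ is
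$e^{b(1-y)}$, where $y:=\sqrt{1+2s}$ and $s>-1/2$. Differentiating in $s$ handles the factor
$w$, and we obtain
\[
  \E e^{-sbW}=e^{-b\psi(s)},\qquad \psi(s):=y-1-\frac1b\log\frac{1+1/y}2,\qquad
  \psi'(s)=\frac1y+\frac1{b\,y^2(1+y)} .
\]
The functions $1/y$ and $1/(1+y)$ are completely monotone in $s>0$, and hence so is $\psi'$.
If $\psi(0)=0$ and $\psi'$ is completely monotone, then $e^{-\psi}$ is the Laplace transform of
a law on $[0,\infty)$ \cite[XIII.7]{feller}. Let $V$ have this law. The average of $b$
independent copies of $V$ is distributed as $W$. Moreover, $\E V=1+\frac1{2b}$ and
$\E e^{3V/8}=e^{-\psi(-3/8)}\le3$.

\emph{Step 2.}
Let $G$ be a standard Gaussian vector in $\R^k\subseteq\R^d$, independent of $V$. For
$\tau=\pm1$ put
\[
  f_\tau(x,\xi):=\sigma_0\,\ip{\tau(V-1)e_1+\sqrt V\,G}x,\qquad \sigma_0:=c_0\sigma/\sqrt k .
\]
The norm of the noise is at most $c_0\sigma\big(\frac32V+\frac32+\frac{\|G\|^2}{2k}\big)$. So
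Assumption~\ref{as:tail} holds for a small universal $c_0\le1$. The covariance dominates
$\sigma_0^2I_k$, so Assumption~\ref{as:dim} holds for $\kappa\ge c_0^{-2}$.

The gradient summed over a batch of size $b$ is distributed as
\[
  \sigma_0\sqrt{bW}\,\Big(\tau\sqrt b\,\big(\sqrt W-1/\sqrt W\big)e_1+G\Big).
\]
This is a positive multiple of a centered Gaussian vector, so every answer is a fair coin. The
law of $\hat x$ therefore does not depend on $\tau$. Since $f_\tau(x)=\tau\sigma_0x_1/(2b)$, the
average of the two expected errors is $\sigma_0R/(2b)$. \qed

\section{The Upper Bound}\label{app:upper}

\subsection{Preliminaries}

By rescaling the domain and the losses, we assume that $R=\sigma=1$. The numbers $d,N,b,M$ and
$1/r$ are at most $P$, and so is $\mu\le2M/r$. Since $C_0$ is large, $\Lambda$ exceeds any fixed
constant, and any fixed power of $P\Lambda$ is smaller than $1/\iota$. We use these two facts
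without comment. Recall that $\eta=\iota^2$. All constants in $O(\cdot)$ are universal. Put
\[
  a:=2\Lambda^2,\qquad t_0:=\frac1{4a\Lambda^4}=\frac1{8\Lambda^6}.
\]
For a real random variable $Y$ with characteristic function $\varphi$, define
\begin{equation}\label{eq:Delta}
  \Delta(Y):=\int_{t_0}^\infty|\varphi(t)|^{n_\Lambda}\min\Big\{1,\frac1{\eta t}\Big\}\frac{dt}t .
\end{equation}
This quantity will bound the error caused by lattice effects. Without the factor
$|\varphi|^{n_\Lambda}$, the integral equals $1+\log(1/(\eta t_0))\le2\Lambda$.

We need one tail estimate. Let $\zeta$ satisfy Assumption~\ref{as:tail}, let $u$ be an
independent standard Gaussian vector in a subspace of $\R^d$, and let $Y=\ip\zeta u$. Splitting
on the event $\|\zeta\|>\Lambda^{4/3}/2$ gives $\Pr(|Y|>\Lambda^2/2)\le4e^{-\Lambda^{4/3}/2}$.
Since $\E Y^4=O(1)$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:tail}
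  \E\big[Y^2;\ |Y|>\Lambda^2/2\big]\le\eta^3 .
\end{equation}

\subsection{Extrapolation in the Batch Size}

\begin{lemma}\label{lem:weights}
Let $b\ge\Lambda^8$. Then $\sum_j\omega_j=1$, and $\sum_j\omega_jn_j^{-l}=0$ for
$1\le l<\Lambda$. Moreover, $|\omega_j|\le4$ and $\sum_j|c_j|\le6\Lambda^2$.
\end{lemma}

\begin{proof}
The $\omega_j$ are the Lagrange weights for the nodes $1/n_j$ evaluated at $0$, which gives the
identities. Without rounding, $|\omega_j|$ would equal
\[
  \prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(\Lambda!)^2}{(\Lambda-j)!\,(\Lambda+j)!}\le2 .
\]
Rounding does not increase the numerators in \eqref{eq:weights}. It changes each denominator,
which is at least $b/\Lambda^3$ in absolute value, by at most $1$. The total loss is a factor
of at most $(1-\Lambda^3/b)^{-\Lambda}\le2$. Finally, $\sqrt{b/n_j}\le\sqrt2\,j$.
\end{proof}

\begin{lemma}\label{lem:extra}
Let $Y$ be centered with $|Y|\le a$ and variance $s^2>0$, and let $Z_n$ be a sum of $n$
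independent copies. Let $\theta\in\R$. Suppose that for each $n\le b$ a random sign $o_n$
satisfies, outside an event of probability at most $\iota$,
\begin{equation}\label{eq:agree}
  |Z_n+n\theta|>\eta\quad\Longrightarrow\quad o_n=\sign(Z_n+n\theta).
\end{equation}
Put $\vartheta:=\sqrt b\,\theta/s$ and $\rho:=a/(s\sqrt b)$. If $\rho\le\Lambda^{-4}$ and
$|\vartheta|\le1$, then for some $\beta\in[\frac12,1]$,
\[
  \sum_jc_j\,\E o_{n_j}=\beta\vartheta
  +O(\Lambda^2)\big(\vartheta^2+\min\{\Delta(Y),\Lambda\rho\}+\iota\big).
\]
\end{lemma}

\begin{proof}
Since $s\le a$, we have $b\ge\Lambda^8$. Let $n$ be one of the $n_j$, and put
$z_n:=a/(s\sqrt n)\le\sqrt2\Lambda\rho$ and $\vartheta_n:=\sqrt n\,\theta/s$. Note that
$\sqrt{b/n}=z_n/\rho$ and $\sqrt{b/n}\,\vartheta_n=\vartheta$.

\emph{Step 1. The bound with $\Lambda\rho$.}
By the Berry--Esseen theorem \cite[XVI.5]{feller}, the distribution function of
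$Z_n/(s\sqrt n)$ is within $3\E|Y|^3/(s^3\sqrt n)\le3z_n$ of the normal one, $\Phi$. As
$\eta\le a$, we get, for any value of $\theta$,
\begin{equation}\label{eq:BE}
  \E o_n=2\Phi(\vartheta_n)-1+O(z_n+\iota).
\end{equation}
Now $2\Phi(\vartheta_n)-1=\sqrt{2/\pi}\,\vartheta_n+O(\vartheta^2)$, and
Lemma~\ref{lem:weights} gives the claim with $\Lambda\rho$. It remains to prove it with
$\Delta(Y)$.

\emph{Step 2. The characteristic function near zero.}
For complex $t$ with $a|t|\le1/2$, the bounds $|\E Y^l|\le s^2a^{l-2}$ give
$\varphi(t)=1-\frac12s^2t^2(1+\epsilon)$ with $|\epsilon|\le0.4\,a|t|$. Taking logarithms,
\begin{equation}\label{eq:logphi}
  \varphi(t)=\exp\Big(-\frac{s^2t^2}2\big(1+q(at)\big)\Big),
\end{equation}
where $q$ is analytic and $|q(y)|\le|y|$ for $|y|\le1/2$. In particular,
$|\varphi(t)|\le e^{-s^2t^2/4}$ for real $t\in[0,t_0]$.

\emph{Step 3. Fourier inversion.}
Let $U$ be uniform on $[\eta,3\eta]$ and independent of $Z_n$. By \eqref{eq:agree}, $\E o_n$
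lies, up to $2\iota$, between the two numbers
\[
  \E\sign(Z_n+n\theta\pm U)=\frac2\pi\int_0^\infty
  \operatorname{Im}\big[\varphi(t)^ne^{itn\theta}\,\E e^{\pm itU}\big]\frac{dt}t .
\]
This is the Gil-Pelaez inversion formula. The integral converges absolutely because
$|\E e^{itU}|\le\min\{1,1/(\eta t)\}$.

Put $A:=2\sqrt\Lambda$ and $t_n:=A/(s\sqrt n)$. We have $z_n\le1/(4A)$, so $t_n\le1$. The range
$t\ge t_n$ contributes at most
\[
  \Delta(Y)+\int_A^\infty e^{-v^2/4}\,\frac{dv}v\le\Delta(Y)+\eta .
\]
On $t\le t_n$, replacing $\E e^{\pm itU}$ by $1$ costs $O(\eta)$. We substitute
$t=v/(s\sqrt n)$ and use \eqref{eq:logphi}. With
$H(z,v):=\exp\big(-\frac{v^2}2(1+q(zv))\big)$, this gives
\[
  \E o_n=\frac2\pi\int_0^A\operatorname{Im}\big[H(z_n,v)e^{iv\vartheta_n}\big]\frac{dv}v
  +O\big(\Delta(Y)+\iota\big).
\]

\emph{Step 4. Analyticity in $1/n$.}
For $0\le v\le A$, the function $H(\cdot,v)$ is analytic in the disc $|z|\le1/(2A)$. There it
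satisfies $|H(z,v)|\le e^{-v^2/4}$ and $|H(z,v)-H(-z,v)|\le v^2e^{-v^2/4}$. Consequently,
\[
  G_0(z):=\frac2\pi\int_0^A\frac{H(z,v)-H(-z,v)}{2i}\,\frac{dv}v,\qquad
  G_1(z):=\frac2\pi\int_0^A\frac{H(z,v)+H(-z,v)}2\,dv
\]
are analytic and $O(1)$ in this disc. The first is odd, the second is even, and
$G_1(0)\in[\frac12,1]$. For real $z$ we have $\overline{H(z,v)}=H(-z,v)$. Expanding
$e^{iv\vartheta_n}$ to first order therefore gives
\[
  \E o_n=G_0(z_n)+\vartheta_nG_1(z_n)+O\big(\vartheta^2+\Delta(Y)+\iota\big).
\]
Summed with the weights $c_j$, the two main terms become
\[
  \sum_j\omega_j\Big(\frac{z_{n_j}}\rho\,G_0(z_{n_j})+\vartheta\,G_1(z_{n_j})\Big).
\]
The expression in parentheses is a power series in $z_{n_j}^2=a^2/(s^2n_j)$ with constant term
$\vartheta G_1(0)$. By Lemma~\ref{lem:weights}, the weights preserve this term and cancel the
next $\Lambda-1$. Each $z_{n_j}$ is at most half the radius of the disc, and
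$z_{n_j}/\rho\le\sqrt2\Lambda$. By Cauchy's estimates for $G_0$ and $G_1$, the remaining terms
contribute $O(\Lambda^24^{-\Lambda})$. The claim follows with $\beta=G_1(0)$.
\end{proof}

\subsection{Random Directions}

The next lemma is the only place where Assumption~\ref{as:dim} is used. After averaging over a
Gaussian direction, all high frequencies are dominated by one low frequency, and that frequency
is controlled by the covariance.

\begin{lemma}\label{lem:cramer}
Let $\zeta$ be a centered vector satisfying Assumptions~\ref{as:tail} and~\ref{as:dim}. Let
$w=w_0+\Pi u$, where $w_0$ is fixed, $\Pi$ is the orthogonal projection onto a hyperplane, and
$u\sim\cN(0,I_d)$. Then
\[
  \E_u\,\Delta(\ip\zeta w)\le4\Lambda(p_*+\iota),
\]
where $\Delta$ is computed from the law of $\ip\zeta w$ for fixed $w$.
\end{lemma}

\begin{proof}
If $b<\Lambda^8$, then $p_*\ge1/2$ and the claim follows from $\Delta\le2\Lambda$. Otherwise,
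put $p:=\lfloor n_\Lambda/2\rfloor\ge b/(4\Lambda^2)$ and $\phi(w):=\E e^{i\ip\zeta w}$. Let $D$
be the difference of two independent sums of $p$ copies of $\zeta$. For every $t\ge t_0$,
\begin{equation}\label{eq:monotone}
  \E_u|\phi(tw)|^{2p}=\E\Big[e^{it\ip D{w_0}}e^{-t^2\|\Pi D\|^2/2}\Big]
  \le\E\,e^{-t_0^2\|\Pi D\|^2/2}=\E_u|\phi(t_0\Pi u)|^{2p}.
\end{equation}

Given $u$, let $Y,Y'$ be independent copies of $\ip\zeta{\Pi u}$, and put $S:=\Pi\Sigma\Pi$.
Since $\cos y\le1-y^2/3$ for $|y|\le1$,
\[
  |\phi(t_0\Pi u)|^2=\E\cos\big(t_0(Y-Y')\big)\le\exp\big(-\tfrac23t_0^2\,u^\top Su\big)+\epsilon(u),
\]
where $\epsilon(u):=\E[(Y-Y')^2;\,|Y-Y'|>1/t_0]$. By \eqref{eq:tail}, $\E\epsilon(u)\le8\eta^3$.
The map $x\mapsto x^p$ is increasing and $p$-Lipschitz on $[0,1]$, and
$\frac43pt_0^2\ge b\Lambda^{-15}$. Integrating over $u$, we bound the right side of
\eqref{eq:monotone} by
\[
  \det\big(I+b\Lambda^{-15}S\big)^{-1/2}+\iota .
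\]

By eigenvalue interlacing, the eigenvalues $\lambda_i'$ of $S$ satisfy
$\sum_i\min\{1,\kappa k\lambda_i'\}\ge k-1$. By concavity,
\[
  \log(1+b\Lambda^{-15}\lambda_i')\ge\min\{1,\kappa k\lambda_i'\}\,
  \log\Big(1+\frac b{\kappa k\Lambda^{15}}\Big).
\]
The determinant term is therefore at most $p_*$. Integrating over $t$ in \eqref{eq:Delta}
completes the proof.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:test}}

Let $x$ be a point of differentiability of $f$ with $x+\B^d(h)\subseteq Q$. We call $x$
\emph{flat} if
\[
  \E_\xi D_x(\xi)\le h\eta^3,\qquad
  D_x(\xi):=\sup_{\|z\|\le h}\big[f(x+z,\xi)-f(x,\xi)-\ip{\nabla f(x,\xi)}z\big].
\]
Write $Y_w:=\ip{\zeta(x)}w$. We call $w$ \emph{tame} if $0<\|w\|\le1/\eta$ and
$\E[|Y_w|;\,|Y_w|>\Lambda^2]\le\eta$. For $\Delta\ge0$ put
\[
  \gamma_\ell(\Delta):=\Lambda^7\Big(\frac{2^{-\ell/2}}{\sqrt b}
  +\min\Big\{\frac1b,\frac\Delta{\sqrt b}\Big\}\Big).
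\]

\begin{lemma}\label{lem:test}
Let $x$ be flat, let $w$ be tame, and let $1\le2^\ell\le N$. If
$|\ip{\nabla f(x)}w|>\gamma_\ell(\Delta(Y_w))$, then \textup{$\textsc{Test}(x,w,\ell)$} returns
$\sign\ip{\nabla f(x)}w$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1. Reduction to bounded linear noise.}
The loss difference of one sample at the queried pair, multiplied by $\|w\|/(2h)$, equals
$\ip{\nabla f(x)}w+Y_w$ plus an error. This error is at most $\|w\|D_x(\xi)/(2h)$ in absolute
value, so its expected absolute value is at most $\eta^2$. By Markov's inequality, the total
error in a batch exceeds $\eta$ with probability at most $b\eta$.

Let $\tilde Y:=Y_w\mathbf 1\{|Y_w|\le\Lambda^2\}$, $Y:=\tilde Y-\E\tilde Y$ and
$\theta:=\ip{\nabla f(x)}w+\E\tilde Y$. Then $|Y|\le a$, $|\E\tilde Y|\le\eta$ and
$\Pr(\tilde Y\ne Y_w)\le\eta$. So the answers $o_n$ satisfy \eqref{eq:agree}, and
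$|\Delta(Y)-\Delta(Y_w)|\le4\Lambda b\eta\le\iota$. It follows that $\theta$ has the sign of
$\ip{\nabla f(x)}w$ and that
\begin{equation}\label{eq:theta}
  |\theta|\ge\tfrac12\gamma_\ell(\Delta(Y)).
\end{equation}
By Hoeffding's inequality, with probability at least $1-\eta$ each average $\bar o_j$ is within
$2\Lambda^{-4}2^{-\ell/2}$ of its mean. We work on this event. Let $s^2$ be the variance of $Y$.

\emph{Step 2. Small variance: $s\sqrt b<a\Lambda^4$.}
This case includes all $b<\Lambda^8$. For $t\le2t_0$ we have
$|\varphi(t)|^{n_\Lambda}\ge1-bs^2t^2/2\ge7/8$, so $\Delta(Y)\ge1/2$. Then \eqref{eq:theta} gives
$b|\theta|\ge\Lambda^7/4>3s\sqrt b+\eta$. By Chebyshev's inequality,
$\sign(\theta)\,\E o_b\ge\frac79-2\iota$. The test stops in line~2 with the correct sign.

\emph{Step 3. Large variance: $\rho=a/(s\sqrt b)\le\Lambda^{-4}$.}
By \eqref{eq:BE}, $\bar o_1=2\Phi(\vartheta)-1+O(\Lambda^{-4})$. If
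$|\bar o_1|\ge\Lambda^{-3}$, then $\bar o_1$ has the sign of $\theta$. Otherwise
$|\vartheta|=O(\Lambda^{-3})$, and Lemmas~\ref{lem:weights} and~\ref{lem:extra} give
\[
  \sum_jc_j\bar o_j=\big(\beta+O(1/\Lambda)\big)\vartheta
  +O\big(2^{-\ell/2}+\Lambda^2\min\{\Delta(Y),\Lambda\rho\}\big).
\]
Multiply both sides by $s/\sqrt b$. The first term becomes $(\beta+O(1/\Lambda))\theta$. As
$s\le a$, the second becomes $O(\Lambda^{-2})\gamma_\ell(\Delta(Y))$. By \eqref{eq:theta}, the
sum has the sign of $\theta$.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:normal}}

\begin{lemma}\label{lem:normal}
Fix $y\in(1-\iota)Q$, a unit vector $e$, and an integer $L\ge0$ with $2^L\le N$. The procedure
\textup{$\textsc{Normal}(y,L)$} makes at most $\Lambda^{13}(d+2^L)$ queries, all inside $Q$.
There is a random variable $\Delta_*\ge0$ such that, with probability at least $1-\iota$, every
$z\in Q\cap(y+\R e)$ satisfies
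\begin{equation}\label{eq:cut}
  \ip{\hat g}{z-y}\ge0\quad\Longrightarrow\quad
  f(y)\le f(z)+\Lambda^4\gamma_L(\Delta_*)\,\|z-y\|+\iota .
\end{equation}
Under Assumption~\ref{as:dim}, $\E\Delta_*\le d\Lambda^5(p_*+\iota)$.
\end{lemma}

\begin{proof}
A test at level $\ell$ makes at most $\Lambda^{10}2^\ell$ queries, and $L\le\Lambda$. This
gives the count. All points used below lie within distance $\sqrt d(\eta+h)<\iota r$ of $y$,
hence in $Q$. Put $g:=\nabla f(x)$, which exists almost surely.

We will show that, with probability at least $1-\iota$,
\begin{equation}\label{eq:direction}
  |\ip{g-\chi\hat g}e|\le\Lambda^4\gamma_L(\Delta_*)\quad\text{for some }\chi\ge0 .
\end{equation}
This implies \eqref{eq:cut}, because convexity at $x$ gives
$f(z)\ge f(y)+\ip g{z-y}-2M\eta\sqrt d$. If $g=0$, then \eqref{eq:direction} holds with
$\chi=\Delta_*=0$. In Steps 2--5 we assume that $g\ne0$.

\emph{Step 1. The point $x$ is flat.}
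Let $h':=h\sqrt d$. The ball $\B^d(h)$ lies in the convex hull of the points $\pm h'e_i$. The
remainder in the definition of $D_x$ is convex and nonnegative in $z$, so
\[
  \E_\xi D_x(\xi)\le\sum_{i=1}^d\big[f(x+h'e_i)+f(x-h'e_i)-2f(x)\big].
\]
When the $i$-th term is averaged over $x_i$, only boundary terms remain, and they are at most
$Mh'^2/\eta$. By Markov's inequality, $x$ is flat with probability at least $1-d^2M\eta$.

\emph{Step 2. The Gaussian vectors.}
The following hold outside an event of probability $O(d\Lambda\eta)$.
\begin{enumerate}
\item[(i)] Every direction that can be tested is tame. Indeed, each is a combination of two of
the Gaussian vectors with coefficients in $[-1,1]$. So $|Y_w|$ is at most twice the largest of
the $|Y_{u_j}|$ and $|Y_{v_i}|$, and \eqref{eq:tail} with Markov's inequality applies. The bound
on $\|w\|$ also follows from Markov's inequality.
\item[(ii)] All $|\ip g{u_j}|$ and $|\ip g{v_i}|$ are at most $\sqrt{2\Lambda}\,\|g\|$, and
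$\max_i\ip g{v_i}\ge\|g\|$.
\item[(iii)] $|\ip{\tilde u_j}e|\le\Lambda$ for all $j$. Indeed, let $U$ be the $J\times d$
matrix with rows $u_j$. Its least singular value is at least
$\sqrt J-\sqrt d-\sqrt{2\Lambda}\ge\sqrt J/2$ with probability at least $1-\eta$
\cite[Thm.~II.13]{ds}. The vector $(\ip{\tilde u_j}e)_j=JU(U^\top U)^{-1}e$ then has norm at
most $2\sqrt J$. Its direction is uniform on the unit sphere of $\R^J$. Each coordinate of that
direction exceeds $\sqrt{2\Lambda/J}$ in absolute value with probability at most $2\eta$.
\end{enumerate}

\emph{Step 3. The directions that matter.}
For $t^*\in\R$, consider the dyadic subintervals of $[-\Lambda,\Lambda]$ of depth less than
$2\Lambda$ whose distance from $t^*$ is at most their length. Let $\mathcal M(t^*)$ be the set
of their midpoints. It has at most $8\Lambda$ elements. Let $\cW$ consist of the vectors
$(v_i-v_{i'})/\sqrt2$ with $i\ne i'$, together with the vectors
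\[
  \frac{u_j-tv_i}{\sqrt{1+t^2}},\qquad i\le7\Lambda,\quad j\le J,\quad
  t\in\mathcal M\Big(\frac{\ip g{u_j}}{\ip g{v_i}}\Big).
\]
Put $\Delta_*:=\max_{w\in\cW}\Delta(Y_w)$ and $\gamma_\ell:=\gamma_\ell(\Delta_*)$.

Condition on $x$ and on the components of all $u_j$ and $v_i$ along $g$. This fixes the values
of $t$, and each $w\in\cW$ becomes a fixed vector plus a standard Gaussian vector in $g^\perp$.
Since $|\cW|=O(d\Lambda^3)$, Lemma~\ref{lem:cramer} gives the bound on $\E\Delta_*$.

For the analysis, suppose that the whole table $(\hat t_{j,\ell})$ is computed before the lists
$I_\ell$ are drawn. This does not change the law of $\hat g$, and it involves $O(d\Lambda^3)$
tests. By Lemma~\ref{lem:test}, outside an event of probability $O(d\Lambda^3\eta)$, every test
at level $\ell$ of a direction $w\in\cW$ with $|\ip gw|>\gamma_\ell$ is correct. We assume this
from now on.

\emph{Step 4. The ratios.}
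If $\|g\|\le20\Lambda\gamma_L$, then \eqref{eq:direction} holds with $\chi=0$. Otherwise, let
$v$ be the selected reference vector and put $\chi:=\ip gv$. Each step of the selection loses
at most $\sqrt2\gamma_L$. By (ii), $\chi\ge\|g\|-10\Lambda\gamma_L\ge\|g\|/2$, and
$t_j^*:=\ip g{u_j}/\chi$ lies in $[-\Lambda,\Lambda]$.

Consider the bisection for $\hat t_{j,\ell}$, and put $\beta:=2\Lambda\gamma_\ell/\chi$. The
direction tested at $t$ has $\ip gw=\chi(t_j^*-t)/\sqrt{1+t^2}$. Suppose that the current
interval has length at least $\beta$ and is within distance $\beta$ of $t_j^*$. Then its
midpoint lies in $\mathcal M(t_j^*)$. So either the test is correct and the half nearer to
$t_j^*$ is kept, or the midpoint is within $\beta$ of $t_j^*$. In both cases the next interval
is again within distance $\beta$ of $t_j^*$. Once the length drops below $\beta$, the whole
interval is within $2\beta$ of $t_j^*$, whatever the later answers are. Hence
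\begin{equation}\label{eq:ratio}
  \chi\,|\hat t_{j,\ell}-t_j^*|\le\chi\big(2\beta+2\Lambda4^{-\Lambda}\big)\le5\Lambda\gamma_\ell .
\end{equation}

\emph{Step 5. Combining the levels.}
Condition on everything except the lists $I_\ell$. The mean of $\hat g$ telescopes to
$\frac1J\sum_j\hat t_{j,L}\tilde u_j$, while $g=\frac\chi J\sum_jt_j^*\tilde u_j$. By
\eqref{eq:ratio} and (iii), the mean of $\ip{g-\chi\hat g}e$ is at most $5\Lambda^2\gamma_L$ in
absolute value.

Level $\ell$ contributes to $\chi\ip{\hat g}e$ an average of $2^{L-\ell}$ independent terms,
each bounded by $10\Lambda^2\gamma_{\ell-1}$. Also
$2^{(\ell-L)/2}\gamma_{\ell-1}\le\sqrt2\gamma_L$. By Hoeffding's inequality, this average is
within $20\Lambda^{5/2}\gamma_L$ of its mean with probability at least $1-2\eta$. Summing over
the $L\le\Lambda$ levels proves \eqref{eq:direction}. All the exceptional events together have
probability at most $\iota$.
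\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1. The budget and the good event.}
Algorithm~\ref{alg:main} calls \textsc{Normal} at most $8d\Lambda^2$ times. So it makes at most
$8d\Lambda^{15}(d+2^L)\le N$ queries, and $2^{-L}\le32d\Lambda^{15}/N$.

For the analysis, draw $z^*$ uniformly from $(1-\iota)\big((1-\iota)x^*+\iota Q\big)$,
independently of the run. This set lies in $K_1$ and has volume
$\iota^d\operatorname{vol}K_1$. Moreover, $f(z^*)\le f^*+3M\iota$. By Gr\"unbaum's theorem
\cite{grunbaum}, a cut through the centroid of a convex body leaves at most a fraction
$1-e^{-1}$ of its volume. Hence $\Pr(z^*\in K_{T+1})\le(1-e^{-1})^T\iota^{-d}\le\eta$.

We apply Lemma~\ref{lem:normal} to each call, conditionally on $z^*$ and on the past. In the
cutting phase we use the direction of $z^*-y_t$. In a merge we use the direction of the
segment. Let $\gamma$ be the largest value of $\Lambda^4\gamma_L(\Delta_*)$ over all calls. With
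probability at least $1-\delta/2$, \eqref{eq:cut} holds for every call and $z^*$ is cut off.

Under Assumption~\ref{as:dim}, Markov's inequality shows that, with probability at least
$1-\delta/2$, every $\Delta_*$ is at most $16d^2\Lambda^7(p_*+\iota)/\delta$. Then
\begin{equation}\label{eq:gamma}
  P^{-1/2}\le\gamma\le\Lambda^{19}\bigg(\sqrt{\frac d{Nb}}
  +\min\Big\{\frac1b,\frac{d^2p_*}{\delta\sqrt b}\Big\}\bigg).
\end{equation}
With $1/b$ in place of the minimum, \eqref{eq:gamma} holds without Assumption~\ref{as:dim}.

\emph{Step 2. A short chain from $z^*$ to $\hat x$.}
Put $\iota':=(\Lambda+3M)\iota$. We write $p\to p'$ if
$f(p')\le f(p)+\gamma\|p'-p\|+\iota'$. If $z^*$ is cut off at step $t$, then \eqref{eq:cut}
gives $z^*\to y_t$.

Now let $p$ be either input of a merge, and let $p'$ be its result. Each time the endpoint that
started at $p$ moves, \eqref{eq:cut} shows that its value increases by at most $\iota$ plus
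$\gamma$ times the distance moved. These distances add up to at most $\|p'-p\|$, and the
endpoint finishes within $\iota$ of $p'$. Thus $p\to p'$. Following $y_t$ up the tree, we obtain
a chain $z^*\to y_t\to\dots\to\hat x$ with at most $\Lambda$ links.

\emph{Step 3. Conclusion.}
The diameter of $Q$ is at most $2$, so $f(\hat x)-f^*\le2\Lambda\gamma+(\Lambda+1)\iota'$.

If $\mu>0$, put $E(p):=\sqrt{f(p)-f^*}$. Strong convexity gives
$\|p-x^*\|\le\sqrt{2/\mu}\,E(p)$. So $p\to p'$ implies
\[
  E(p')^2-E(p)^2\le\gamma\sqrt{2/\mu}\,\big(E(p')+E(p)\big)+\iota',
\]
and therefore $E(p')\le E(p)+\gamma\sqrt{2/\mu}+\sqrt{\iota'}$. Along the chain,
$E(\hat x)\le\Lambda\gamma\sqrt{2/\mu}+(\Lambda+1)\sqrt{\iota'}$.

Finally, $\iota'\le P^{-2}\le\min\{\gamma,\gamma^2/\mu\}$. The theorem follows from
\eqref{eq:gamma} after undoing the rescaling. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

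\paragraph{Part (a).}
The lower bound is Theorem~\ref{thm:floor}. For the upper bound, take $N=b^k$. Then
$\Lambda=O(\log b)$, and $N\ge d^2\Lambda^{16}$ for large $b$. Theorem~\ref{thm:upper} bounds the
$(1-\delta)$-quantile of the error for every $\delta\ge P^{-5}$, and the error never exceeds
$2MR$. Integrating over $\delta$ gives
\[
  \E f(\hat x)-f^*\le\Lambda^{C+1}\sigma R\Big(\sqrt{\frac d{Nb}}+\frac{d^2p_*}{\sqrt b}\Big)+2MRP^{-5}.
\]
Since $p_*\le(\kappa k\Lambda^{15}/b)^{(k-1)/2}$, this is at most
$\sigma R\,b^{-k/2}(\log b)^{O(1)}$.

\paragraph{Part (b), upper bound.}
Here $p_*\le(1+\Lambda/k)^{-(k-1)/2}\le e^{-\Lambda/8}$. For $\delta=P^{-5}$ this gives
$d^2p_*/\delta\le N^{-1/2}$. By Theorem~\ref{thm:upper}, the error is at most $\Lambda^C\cT$ with
probability at least $1-\delta$. The remaining event contributes at most
$2MRP^{-5}\le\sigma R/P\le\cT$ to the expectation.

\paragraph{Part (b), lower bound.}
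This is the standard hypercube argument, as in \cite{duchi} and \cite[Thm.~2(b)]{ksg}. We prove
it for $Nb$ real-valued observations, which can simulate $N$ minibatch comparisons. Put
$\alpha:=\frac\sigma4\sqrt{d/(Nb)}\le\sigma$. For $v\in\{\pm1\}^d$, let
\[
  f_v(x,\xi):=\frac\mu2\|x\|^2-\frac\alpha{\sqrt d}\ip vx+\ip\xi x,\qquad
  \xi\sim\cN\Big(0,\frac{\sigma^2}{4d}I_d\Big).
\]
The mean is $(\mu R+\alpha)$-Lipschitz. Gaussian concentration gives
$\E e^{\|\xi\|/\sigma}\le e^{5/8}\le2$, and Assumption~\ref{as:dim} holds for $\kappa\ge4$. So
these problems lie in $\cP$.

Let $\Pr_v$ be the law of the transcript, and let $v^{(i)}$ be $v$ with its $i$-th sign
reversed. One observation in the unit direction $w$ adds $8\alpha^2w_i^2/\sigma^2$ to
$\KL(\Pr_v\|\Pr_{v^{(i)}})$. Hence
\[
  \sum_{i=1}^d\KL(\Pr_v\|\Pr_{v^{(i)}})\le\frac{8Nb\alpha^2}{\sigma^2}=\frac d2 .
\]
By Pinsker's and Jensen's inequalities, the average total variation distance between neighbors
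is at most $1/2$. So, for uniform $v$, the expected number of indices with $v_i\hat x_i\le0$ is
at least $d/4$.

Put $r_*:=\min\{R,\alpha/\mu\}$ and $x_v:=r_*v/\sqrt d$. For $\|x\|\le R$,
\[
  f_v(x)-f_v(x_v)-\frac\alpha{2r_*}\|x-x_v\|^2
  =\frac12\Big(\frac\alpha{r_*}-\mu\Big)\big(r_*^2-\|x\|^2\big)\ge0 .
\]
Each index with $v_i\hat x_i\le0$ therefore costs at least $\alpha r_*/(2d)$. The average error
is at least $\alpha r_*/8\ge\cT/128$. \qed

\end{document}
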